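# The structure of large Gibbs decision trees and a mixing barrier in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

The MCMC construction of decision trees aims to draw a tree $T$ with probability proportional to $\exp\{-\beta R(T)-\alpha\ell(T)\}$, where $R$ is the risk and $\ell$ is the number of leaves. We describe this distribution as $\beta\to\infty$, for every fixed $\alpha>\ln 4$ and a uniform prior on cut values. The dimension is fixed, the predictors have a positive Lipschitz density on a cube, and the loss is smooth with negative second derivative. The regression function is any $C^2$ function with values in $(0,1)$ whose partial derivatives are somewhere all nonzero.

The random tree is asymptotically optimal among trees of its size, constant included. Its leaves line up in long rows, which follow the variable with the locally smallest effect. For the Gini index the same holds for a sample of size $n$, provided $\beta\ln\beta=o(n)$.

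For two uniform predictors with equal linear effects, the Gini index and a large enough logarithmic penalty, the two row directions compete. We find the exact exponent of the barrier between them. In this model every Markov chain that keeps a fixed fraction of the leaves at each step needs $\exp\{c\sqrt N\ln N\}$ steps to mix, where $N$ is the typical number of leaves.

**Key Words and Phrases:** Decision trees, MCMC method, Gibbs distribution, phase transition, mixing time

## 1. Introduction

In binary supervised learning we observe predictors $\mathbf X=(X_1,\dots,X_d)$ and a target $Y\in\{0,1\}$, and we wish to approximate
$$p(x):=\mathbb E(Y\mid\mathbf X=x).$$
A decision tree does this by a function that is constant on boxes. The CART algorithm of Breiman et al. [2] chooses the cuts greedily. Chipman et al. [4] and Denison et al. [5] replaced this choice by a stochastic search.

Krasznahorkay [8] took the exponential of minus the penalized CART risk as the target of such a search, and observed that it can be normalized when the penalty exceeds $\ln 4$. Her aim was to find the optimal tree. She left two questions open: how far the tree estimated from a sample is from the theoretical one, and how fast the chain mixes.

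Rates of convergence are now known for Bayesian trees [11] and for empirically optimal trees [15]. The sharp constant for optimal partitions into boxes is known in approximation theory (see [1]). These results do not describe the tree that is actually drawn. Lower bounds for mixing and hitting times are proved in [7], [12] and [13] for particular sets of moves, and in [7] and [13] larger moves remove the obstacle.

We give the target of [8] an inverse temperature $\beta$ and study it when the trees become large. The precise assumptions are in Sections 2 and 3.

- For smooth $p$ in any fixed dimension we find the normalizing constant to second order, the number and shape of the leaves, and their arrangement (Theorem 5.1). The tree is asymptotically optimal. Among the many nearly optimal trees, entropy selects those built from long rows in one locally determined direction.
- For the Gini index we compare the probability of any event under the theoretical and the estimated distribution (Theorem 6.1).
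- In a planar linear model where two directions tie, with a logarithmic penalty, we compute the cost of mixing them (Theorem 7.1). This gives a lower bound for the mixing time that holds even if each step may redraw 99% of the leaves, or replace the tree by any other tree with the same partition (Theorem 7.2).

Related order is known in statistical mechanics, for packings of squares [6] and for weighted rectangular dissections [3]. Our proofs do not use these results.

Section 2 fixes the notation for trees, and Section 3 introduces the target distribution and the chains. Section 4 contains two tools for the main theorem, which is proved in Section 5. Section 6 treats the sample and Section 7 the mixing rates.

## 2. Decision trees

Let $d\ge2$ be fixed and $\mathcal X=[0,1]^d$. We assume the following throughout.

- The density $\lambda$ of $\mathbf X$ is positive and Lipschitz on $\mathcal X$.
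- We have $p\in C^2(\mathcal X)$ and $0<p<1$, and $\partial_1p\cdots\partial_dp$ is not identically zero.
- The loss function satisfies $\varphi\in C^3(0,1)$ and $\varphi''<0$.

The entropy and the Gini index $\varphi(p)=p(1-p)$ are examples.

**Definition 2.1.** A *decision tree* is a finite binary tree of boxes with root $\mathcal X$. Each internal node has a *cut* $(j,u)$, where $u$ is an interior point of its $j$th side. Its left child is the part $x_j\le u$ and its right child is the rest. We write $\ell(T)$ for the number of leaves and $\ell_j(T)$ for the number of cuts in the $j$th variable.

We identify a cut with the face between the two children. Number the leaves $A_1,\dots,A_\ell$ from left to right, and let $(j_i,u_i)$ be the cut of the last common ancestor of $A_i$ and $A_{i+1}$. This lists every cut once, and
$$\text{the lower corner of }A_i\text{ depends only on }u_1,\dots,u_{i-1},\text{ and its side }j_i\text{ ends at }u_i.\tag{1}$$

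A cut is *simple* if exactly two leaves have a face on it. The $i$th cut is simple exactly when all internal nodes on the path from $A_i$ to $A_{i+1}$ cut the same variable. Hence consecutive simple cuts are parallel. They join the leaves into *rows* with a common cross-section, and a tree with $k$ cuts that are not simple has $k+1$ rows.

**Definition 2.2.** Let $p_A$ be the $\lambda$-average of $p$ on $A$. The *risk* is
$$R(T):=\sum_{A\text{ leaf}}\varphi(p_A)\int_A\lambda=R^*+\sum_{A\text{ leaf}}r(A),$$
where $R^*=\int\varphi(p)\lambda$ and $r(A)=\int_A(\varphi(p_A)-\varphi(p))\lambda\ge0$.

The answer will be expressed by the functions
$$g_j=\Big(\frac{\lambda|\varphi''(p)|}{12}\Big)^{1/2}|\partial_jp|,\qquad \rho=(g_1\cdots g_d)^{2/(d+2)},$$
and, where $\rho>0$,
$$h_j=\frac{\sqrt\rho}{g_j},\qquad h_*=\max_jh_j,\qquad \omega=\frac4d\sqrt{\frac{2\pi}3}\,h_* .$$
Note that $h_1\cdots h_d=1/\rho$ and $h_*/h_j=|\partial_jp|/\min_i|\partial_ip|$.

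## 3. The target distribution and the MCMC algorithm

Let $dT$ denote summation over shapes and cut variables, together with Lebesgue integration over cut values. The target distribution is
$$\Pi(dT)=\Xi^{-1}\exp\{-\beta(R(T)-R^*)-\alpha\ell(T)\}\,d^{\,1-\ell(T)}\,dT .$$
For $\beta=1$ and uniform marginals this is the target of [8], restricted to trees without empty leaves. There are $4^kc_k$ shapes with $k$ leaves, where
$$c_1=\tfrac14,\quad c_2=\tfrac1{16},\quad c_3=\tfrac1{32},\qquad c_k\text{ decreases},\qquad c_k\asymp k^{-3/2},\qquad\sum_kc_k=\tfrac12 .$$
So $\Xi<\infty$ for $\alpha>\ln4$.

Fix $\alpha_0>\ln4$. We let $\beta\to\infty$ and always assume $\alpha_0\le\alpha\le\ln^2\beta$. Define $\theta>1$, $L$ and $N$ by
$$\beta=\theta L^{d+2},\qquad e^\theta=e^\alpha L\sqrt\theta,\qquad N=L^d\int\rho .$$
Then $\ln L\le\theta\le C\ln^2L$. The number $\theta$ is the effective price of a leaf, $1/L$ is the scale of its sides, and $N$ will be the number of leaves. The positive constants $c,C$ do not depend on $\alpha$ or $\beta$.

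Instead of fixing a Metropolis–Hastings proposal, we consider a class of chains.

**Definition 3.1.** Let $0<\kappa<1$. A Markov chain on trees is *$\kappa$-conservative* if every step from a tree $T$ either keeps at least $\kappa\ell(T)$ of its leaves, as boxes, or changes $\ell_1$ by at most $(1-\kappa)\ell(T)+1$.

The grow, prune, change and swap moves of [4] are of this kind for every $\kappa$. So is any rearrangement of the tree that preserves its partition, in the spirit of [14]. Redrawing a part of the tree with at most $(1-\kappa)\ell(T)$ leaves is also allowed. Reversibility is not required.

The *mixing time* is the first time at which the total variation distance from the target is at most $1/4$ for every initial distribution.

## 4. Leaf weights and grids

Put $w=\theta^{d+3}/L$ and $\delta=\theta^{-1/3}$. Divide $\mathcal X$ into equal cubes, called *patches*, with side between $w$ and $2w$. Let $\Omega$ be the union of the patches at whose centre $\min_j|\partial_jp|\ge\theta^{-d-2}$.

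Outside $\Omega$ we have $\rho=O(\theta^{-2})$. Within distance $O(L^{-2/3})$ of $\Omega$ we have
$$|\partial_jp|\ge\tfrac12\theta^{-d-2},\qquad c\theta^{-d}\le h_j\le C\theta^{d+1},\qquad|\ln\omega|\le C\ln\theta .$$
There $g_j$, $h_j$ and $\rho$ change by factors $1+O(\theta^CL^{-2/3})$ over distances $L^{-2/3}$.

For a box $A$ define
$$\mu(A)=L^d\int_{A\cap\Omega}\rho,\qquad f(A)=L^{d+2}r(A),\qquad\mathcal E=1+f-\tfrac{d+2}2\mu,\qquad\zeta=1+f+\mu,$$
$$y(A)=\frac{L\sqrt\theta}d\exp\Big\{-\theta\mathcal E(A)-\int_A\ln\omega\,d\mu\Big\}.$$
Then $\mu(\mathcal X)=N(1+O(\theta^{-2}))$. Since $\mu$ is additive,
$$\Pi(dT)=\frac1Z\prod_{A\text{ leaf}}y(A)\,dT,\qquad Z=\frac\Xi d\exp\Big\{\frac{d+2}2\theta\mu(\mathcal X)-\int\ln\omega\,d\mu\Big\}.\tag{2}$$

**Definition 4.1.** A box is *small* if it meets $\Omega$ and its sides $s_1,\dots,s_d$ are at most $w$. Its *normalized sides* are $a_j=Ls_j/h_j(x)$, where $x$ is its centre. A box is *good* if it is small, $\max_j|a_j-1|\le\delta$ and $|\mu(A)-1|\le\delta$. Otherwise it is *bad*.

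Fix $t\in(0,1/100]$ with $e^{2t-\alpha_0}<1/4$, and put $Q(\mathbf z)=2|\mathbf z|^2+(\sum_jz_j)^2$.

**Lemma 4.1.** *The following hold uniformly over boxes.*

(i) *We have $\mathcal E(A)\ge-o(1)$, and $\mathcal E(A)=o(1)$ if $A$ is good.*

(ii) *If $A$ is good, then*
$$y(A)\le\frac L{4h_*}\sqrt{\frac{3\theta}{2\pi}}\exp\Big\{-(1+o(1))\frac\theta2Q(\mathbf a-\mathbf 1)+o(1)\Big\}.$$
*Equality holds if $\mu(A)=a_1\cdots a_d+O(L^{-1/2})$. The $h_j$ may be evaluated at any point within $L^{-2/3}$ of the centre.*

(iii) *If $A$ is bad, then $y(A)e^{t\zeta(A)}$ is at most $Le^{-c\theta^{1/3}}$ when $A$ is small, and at most $e^{t-\alpha}/d$ otherwise.*

**Proof.** Put $V=a_1\cdots a_d$ and
$$E(\mathbf a)=1+\tfrac12V|\mathbf a|^2-\tfrac{d+2}2V .$$
From $|\mathbf a|^2\ge dV^{2/d}$ we get $E\ge0$, with equality only at $\mathbf 1$. The Hessian form at $\mathbf 1$ is $Q$, and $E\ge1$ when $|\mathbf a|^2\ge d+2$. Hence $E(\mathbf a)\ge c\min(1,|\mathbf a-\mathbf 1|^2)$.

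By Taylor's formula $r(A)=\frac12\int_A|\varphi''|(p-p_A)^2\lambda$, with $\varphi''$ taken between $p$ and $p_A$. On a small box the linear part of $p$ has standard deviation at least $c\theta^{-d-2}\operatorname{diam}A$, and the remainder is $O(\operatorname{diam}^2A)$. So
$$r(A)=(1+O(\theta^C/L))\,\tfrac12|A|\sum_jg_j^2s_j^2 .$$
Up to errors $O(L^{-1/2})$ this gives
$$f(A)=\tfrac12V|\mathbf a|^2,\qquad\mu(A)\le V,\qquad\mathcal E(A)=E(\mathbf a)+\tfrac{d+2}2(V-\mu(A)).$$
This proves (i) for small boxes. It also proves (ii), because $\int_A\ln\omega\,d\mu=\ln\omega(x)+O(\delta\ln\theta)$ for good $A$.

If $A$ is small and bad, then either $\max_j|a_j-1|\ge\delta/(4d)$ or $V-\mu(A)\ge\delta/2$. In both cases $\mathcal E\ge c\delta^2$. If $\zeta$ exceeds a large constant, then $|\mathbf a|$ is large and $\mathcal E\ge\zeta/2$. Thus $\theta\mathcal E\ge c\theta^{1/3}\zeta$, which gives the first part of (iii).

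Finally, if $A$ is not small then $f(A)\ge c\theta^2\mu(A)$. This is trivial if $A$ misses $\Omega$. Otherwise some $s_j$ exceeds $w$. Divide the lines of $A$ in direction $j$ into segments of length between $w/2$ and $w$. On each segment that meets $\Omega$, the mean of $(p-p_A)^2$ is at least $c\theta^{-2d-4}w^2=c\theta^2/L^2$, and the claim follows by integration.

For such boxes we obtain $\mathcal E\ge1$ and $\theta\mathcal E+\int_A\ln\omega\,d\mu-t\zeta\ge\theta-t$. Since $L\sqrt\theta e^{-\theta}=e^{-\alpha}$, the proof is complete. ∎

The second tool shows that trees which keep changing direction carry little weight. Consider the trees that cut an $m_1\times\dots\times m_d$ grid into unit cells. Give every leaf the weight $1/4$, and every node with at least two sides longer than $1$ the weight $5/4$. Let $W(\mathbf m)$ be the sum over these trees of the product of the weights. Thus $W(k,1,\dots,1)=c_k$.

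**Lemma 4.2.** *The sum of all $W(\mathbf m)$ is finite. If the $m_i$ with $i\ne j$ are fixed and not all equal to $1$, then $\sum_{m_j}W(\mathbf m)\le3/10$.*

**Proof.** Let $\sigma_s$ be the sum of $W(\mathbf m)$ over the grids with $m_1,\dots,m_s\ge2$ and all other sides $1$. Then $\sigma_1=1/4$. Also $\sum_{k\ge2}c_k^2\le\frac1{256}+\frac1{32}\cdot\frac3{16}=\frac5{512}$. Decomposing at the root gives
$$\sigma_2\le\frac52\Big(\frac5{512}+\frac{\sigma_2}8+\sigma_2^2\Big),\qquad\sigma_s\le\frac54s(\sigma_{s-1}+\sigma_s)^2\quad(s\ge3).$$
These inequalities also hold with trees of depth at most $k+1$ on the left and at most $k$ on the right.

Put $b_s=\frac1{20}(\frac25)^{s-2}$. At $\sigma_2=b_2$ the first right side is less than $0.047$. At $\sigma_{s-1}=b_{s-1}$ and $\sigma_s=b_s$ the second is $\frac{245}{16}sb_s^2$, which is at most $b_s$ because $sb_s\le0.06$. By induction on the depth, $\sigma_s\le b_s$ for all $s\ge2$. The sum in the lemma is at most $\sigma_s+\sigma_{s+1}\le3/10$ for some $s\ge1$. ∎

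## 5. The structure of the random tree

We are ready for the main result.

**Theorem 5.1.** *Under the assumptions of Sections 2 and 3,*
$$\ln\Xi=-\frac{d+2}2\,\theta N+L^d\int_{\rho>0}\rho\ln\omega+o(N).$$
*For every $\varepsilon>0$ there is a $c_\varepsilon>0$ such that, for large $\beta$, the following hold with $\Pi$-probability at least $1-e^{-c_\varepsilon N}$.*

(a) *We have $|\ell(T)-N|\le\varepsilon N$ and*
$$R(T)-R^*\le(1+\varepsilon)\inf\{R(T')-R^*:\ell(T')\le\ell(T)\}.$$

(b) *The number of bad leaves and their total $\mu$-measure are at most $\varepsilon N$. The other leaves have sides $(1+o(1))h_j/L$.*

(c) *All but $\varepsilon N$ cuts are simple and use a variable $j$ with $|\partial_jp|\le(1+\varepsilon)\min_i|\partial_ip|$ at the centre of the cut.*

**Proof.** Call a cut *plain* if it is simple and both of its leaves are good. Put
$$U(T)=\sum_{A\text{ bad leaf}}\zeta(A)+\#\{\text{cuts that are not plain}\}+\sum_{\text{plain cuts}}\ln\frac{h_*}{h_j},$$
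where $j$ is the variable of the cut and the functions are evaluated at its centre. We shall prove
$$Z\ge e^{-o(N)},\qquad\int e^{tU(T)}\prod_Ay(A)\,dT\le e^{o(N)}.\tag{3}$$

*Step 1: the lower bound.* First cut $\mathcal X$ into its patches in a fixed order.

A patch outside $\Omega$ has a variable $j$ with $|\partial_jp|\le2\theta^{-d-2}$ on the whole patch. Cut it into equal leaves with side of order $\theta^{d+1}/L$ in direction $j$ and of order $1/(\theta L)$ in the other directions. There are $O(N\theta^{-2})$ such leaves. Each has $f,\mu=O(1)$, and hence $y\ge e^{-C\theta}$.

For a patch in $\Omega$, evaluate the $h_i$ at its centre and choose $j$ with $h_j=h_*$. Let $m_i$ be the integer nearest to the side of the patch times $L/h_i$. Then $c\theta^2\le m_i\le\theta^C$. Cut the patch into $m_i$ equal parts in every direction $i\ne j$. Over all patches this produces $O(N\theta^{-2})$ bars.

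Allow every cut made so far to move by $L^{-2}$. These cuts and the leaves outside $\Omega$ together contribute at least $\exp\{-C\theta\cdot N\theta^{-2}\}=e^{-o(N)}$.

In each bar take any tree with $k=m_j$ leaves that cuts only variable $j$. Its leaves have $a_i=1+O(\theta^{-2})$ for $i\ne j$, and $a_j=1+O(\theta^{-2})+z_l$ with $z_1+\dots+z_k=0$. If all $|z_l|\le\delta/2$, the leaves are good, and Lemma 4.1(ii) holds with equality and with $\theta Q=3\theta z_l^2+o(1)$. We use
$$\int_{\sum z_l=0}e^{-\frac v2\sum z_l^2}\,dz_1\cdots dz_{k-1}=k^{-1/2}(2\pi/v)^{(k-1)/2}\tag{4}$$
with $v=(3+o(1))\theta$. The restriction $|z_l|\le\delta/2$ removes a fraction at most $2ke^{-c\theta^{1/3}}=o(1)$ of this integral. Summing over the $4^kc_k$ shapes, the bar has weight at least $c_ke^{-o(k)}=e^{-o(k)}$. The numbers $k$ add up to $O(N)$, so the first half of (3) follows.

*Step 2: integration over the cut values.* Call a node *thin* if it has a side shorter than $\theta^{-d-1}/L$. Maximal thin nodes are called *slivers*. All leaves of a sliver are bad, and its short side is the one cut by its parent.

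The reflection $x\mapsto\mathbf 1-x$ exchanges left and right and preserves our assumptions and definitions. So it is enough to integrate over the trees in which at least half of the slivers are left children.

A bad leaf outside the slivers is *long* if it has a side exceeding $L^{-1/2}$. By volume there are at most $\theta^CL^{d-1/2}=o(N)$ long leaves.

Fix a large integer $K$. Fix also the shape, the cut variables, and the marks telling which leaves are good or long and which nodes are slivers. Split each maximal sequence of good leaves joined by plain cuts into *blocks* of $K$ leaves and at most one shorter block. Every bad leaf is a block by itself. The cut following the last leaf of a block is its *closing cut*.

Take a good block with $k$ leaves, inner cuts in variable $j$, and closing cut in variable $j'$. Evaluate the $h_i$ at its lower corner. Let $\bar{\mathbf a}$ be the mean of the normalized sides of its leaves, and let $z_l$ be their deviations from it in direction $j$. Then
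$$\sum_lQ(\mathbf a_l-\mathbf 1)=kQ(\bar{\mathbf a}-\mathbf 1)+3\sum_lz_l^2\ge2k(\bar a_{j'}-1)^2+3\sum_lz_l^2 .$$
The inner cuts affect no other leaf, so we integrate them first, using Lemma 4.1(ii) and (4). The resulting bound depends only on the lower corner and the closing cut. The remaining Gaussian factor has integral at most $(1+o(1))(kh_{j'}/L)\sqrt{\pi/(k\theta)}$ over the closing cut. Altogether the block gives at most
$$(1+o(1))\,4^{-k}\sqrt{3/2}\,(h_j/h_*)^{k-1}(h_{j'}/h_*).$$
The last two factors absorb what its plain cuts contribute to $e^{tU}$.

For a bad leaf let $s$ be its side in the direction of its closing cut. By Lemma 4.1(iii),
$$y(A)e^{t\zeta(A)}\le Le^{-c\theta^{1/3}}I(s\le w)+e^{t-\alpha_0}/d .$$
The integral of this bound over $s\le1$ is $e^{t-\alpha_0}/d+o(1)$. Over $s\le L^{-1/2}$ it is $o(1)$.

By (1), the bound for each block depends only on its own closing cut and on earlier closing cuts. We can therefore integrate them one at a time from right to left. The last block has no closing cut, and bounding it by its supremum costs at most an extra factor $L^2$.

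Now sum over the interior of each sliver. Its inner cuts, with their factors $e^t$, give at most
$$\sum_k4^kc_k\big(e^{2t-\alpha_0}+o(1)\big)^{k-1}\le2 .$$
Its last leaf gives at most $1$, and gives $o(1)$ if the sliver is a left child. The geometric mean of the contributions of the slivers is therefore $o(1)$. A bad leaf outside the slivers gives $o(1)$ unless it is long.

Replace each sliver by a single bad leaf, and keep only the marks good and bad. Call the resulting marked shape, with its cut variables, a *pattern*. Suppose it has $n_g$ good leaves, $n_b$ bad leaves, and $n_c$ cuts that are not plain. Then $n_g\le2N$, and there are at most $n_c+1+n_g/K$ good blocks. Since $e^t\sqrt{3/2}<5/4$, for every fixed $\xi>0$ the integral in (3) is at most
$$e^{o(N)+N/K}\sum4^{-n_g}(5/4)^{n_c}\xi^{n_b}.\tag{5}$$
The sum runs over the patterns that come from actual trees.

*Step 3: summation over the patterns.* Call a node *regular* if it has at most $K$ leaves and all are good. By induction on the number of leaves, its normalized sides are $m_i+o(1)$ for some integers $m_i$, and its subtree is one of those counted by $W(\mathbf m)$. Indeed, two regular nodes with a common face must have the same integers along that face. In a regular node with only one $m_i>1$ all cuts are plain. So the regular subtrees of type $\mathbf m$ have total weight at most $W(\mathbf m)$ in (5).

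Divide the other nodes into *pieces* of four kinds:

- bad leaves;
- *ends*, which have two regular children;
- *forks*, which have two children that are not regular;
- *spines*, which are maximal downward paths of nodes that have exactly one regular child and all cut the same variable.

We count each regular child with the piece above it. By Lemma 4.2 the total weight of all possible ends or forks is at most $C$.

In a spine, successive regular children on the left have a common face, so they all have the same integer cross-section. The same is true on the right. There are at most $dK^{2d}$ choices for the variable and these two cross-sections.

If a cross-section is $1\times\dots\times1$, all cuts on that side are plain, except perhaps the lowest one. Adding a child on that side then has weight at most $\sum_{k\le K}c_k\le\frac12-cK^{-1/2}$. For any other cross-section it has weight at most $\frac54\cdot\frac3{10}=\frac38$. Summing a geometric series, all possible spines have total weight at most $K^C$.

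It remains to count the pieces. There are at most $n_g/K$ ends, and fewer forks than ends and bad leaves together. Each spine is followed either by one of these pieces or by a spine in another variable.

At such a change of variable, let $v$ be the first node of the lower spine. Let $S$ be its regular sibling and $S'$ its regular child. Every side of $v$ equals the corresponding side of $S$ or of $S'$. Hence $\mu(v)\le2\ell(S)\ell(S')$, and $v$ has at most $4\ell(S)\ell(S')$ good leaves. There are two cases.

- One of $S,S'$ has more than $\sqrt K/2$ leaves. The regular children of spines are disjoint and each occurs in at most two changes. So this happens at most $4n_g/\sqrt K$ times.
- Otherwise $v$ has at most $K$ good leaves. As it is not regular, it contains a bad leaf. A bad leaf has at most $K$ such ancestors, since each adds a good leaf. So this happens at most $Kn_b$ times.

The number of pieces is thus $M\le C(N/\sqrt K+Kn_b)$. The list of their kinds in depth-first order determines how they are joined, which leaves at most $4^M$ possibilities. If $\xi$ is small in terms of $K$, the sum in (5) is at most
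$$\sum_{n_b\ge0}\xi^{n_b}K^{C(N/\sqrt K+Kn_b)}\le2K^{CN/\sqrt K}.$$
Here $C$ does not depend on $K$. Since $K$ is arbitrary, (3) is proved.

*Step 4: conclusion.* As $U\ge0$, (3) gives $\ln Z=o(N)$. The formula for $\Xi$ follows from (2), since $\rho|\ln\omega|\le C\rho(1+|\ln\rho|)$ tends to zero outside $\Omega$. We also get
$$\int e^{tU}\,d\Pi=e^{o(N)}.\tag{6}$$
So for every $\varepsilon'>0$ we have $U\le\varepsilon'N$ with probability at least $1-e^{-t\varepsilon'N/2}$. For small $\varepsilon'$ this gives (b) and (c). It also gives $\ell=(1+O(\varepsilon'))N$, because good leaves have $\mu=1+o(1)$.

For every tree,
$$L^{d+2}(R-R^*)=\tfrac{d+2}2\mu(\mathcal X)-\ell+\sum_A\mathcal E(A).$$
By Lemma 4.1(i), this is $(d/2+O(\varepsilon'))N$ for $T$. It is at least $(d/2-O(\varepsilon'))N$ for every tree with no more leaves than $T$. This proves (a). ∎

The proof shows that
$$R(T)-R^*\sim\tfrac d2\Big(\int\rho\Big)^{1+2/d}\ell(T)^{-2/d}$$
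in probability. Greedy CART need not reach this constant. Take two uniform predictors, the Gini index, and a linear $p$ with slope ratio $\sqrt2$. All greedy cuts are at midpoints, so $a_1/a_2$ is always an odd power of $\sqrt2$. The excess risk is then asymptotically at least $3/\sqrt8$ times the optimum.

Part (c) is an effect of entropy, since optimality alone does not force it. It shows that the target has a discontinuous transition. If $p$ is linear with nonzero slopes and one slope is strictly smallest in absolute value, then that variable receives a fraction $1-o(1)$ of the cuts, however close the other slopes are.

## 6. The estimated tree

Let $\varphi$ be the Gini index, and let $(\mathbf X_i,Y_i)$, $i\le n$, be an independent sample. Suppose the leaf $A$ contains $n_A$ points, with mean response $\bar Y_A$. Define $\widehat\Pi$ like $\Pi$, with $R$ replaced by
$$\widehat R(T)=\sum_A\frac{n_A}n\,\varphi(\bar Y_A).$$

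**Theorem 6.1.** *Suppose that $\tau:=\beta\theta/n\to0$. For large $\beta$ and every nonrandom measurable set $\mathcal A$ of trees with $\Pi(\mathcal A)>0$,*
$$\mathbb E\big|\ln\widehat\Pi(\mathcal A)-\ln\Pi(\mathcal A)\big|\le2+C\tau\big(N+|\ln\Pi(\mathcal A)|\big).$$
*In particular, a tree drawn from $\widehat\Pi$ satisfies (a), (b) and (c) of Theorem 5.1 with probability tending to one.*

For fixed $\alpha$ the condition reads $\beta\ln\beta=o(n)$.

**Proof.** Let $p_T$ equal $p_A$ on each leaf $A$. The variables $(Y_i-p_T(\mathbf X_i))^2-(Y_i-p(\mathbf X_i))^2$ are bounded by $1$. They have mean $R(T)-R^*$ and second moment at most $4(R(T)-R^*)$. Let $D_1$ be their centred average, and put
$$D_2=\frac1n\sum_An_A(\bar Y_A-p_A)^2,\qquad D=D_1-D_2 .$$
Then $\widehat\Pi$ is proportional to $e^{-\beta D}\Pi$.

From $e^x\le1+x+x^2$ for $|x|\le1$ we get $\mathbb Ee^{\pm2\beta D_1}\le\exp\{16\beta^2(R(T)-R^*)/n\}$. Given the leaf of each sample point, the terms of $nD_2$ are independent. By Hoeffding's inequality each exceeds $v$ with probability at most $2e^{-2v}$. Hence $\mathbb Ee^{2\beta D_2}\le e^{C\beta\ell/n}$.

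Both $\ell$ and $L^{d+2}(R-R^*)$ are at most $C(N+U)$. So the Cauchy–Schwarz inequality gives
$$\mathbb Ee^{\pm\beta D(T)}\le e^{C\tau(N+U(T))}.$$

Put $J_{\mathcal A}=\ln\int e^{-\beta D}\,d\Pi(\cdot\mid\mathcal A)$. Jensen's inequality and (6) yield
$$\mathbb Ee^{\pm J_{\mathcal A}}\le\int e^{C\tau(N+U)}\,d\Pi(\cdot\mid\mathcal A)\le e^{C\tau N}\big(e^N/\Pi(\mathcal A)\big)^{C\tau/t}.$$
Therefore $\mathbb E|J_{\mathcal A}|\le\ln2+C\tau(N+|\ln\Pi(\mathcal A)|)$. The difference in the theorem is $J_{\mathcal A}$ minus the same quantity for the set of all trees, which proves the inequality. The last claim follows by taking for $\mathcal A$ the exceptional set of Theorem 5.1. ∎

## 7. Mixing rates for two equally important predictors

In this section $d=2$, $\lambda\equiv1$, $\varphi$ is the Gini index, and $p(x)=p_0+p_1(x_1+x_2)$ with $p_1\ne0$. Theorem 5.1 now allows rows in both directions. We show that nearly all rows choose the same one.

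**Theorem 7.1.** *Let $0<q<1/2$ and $\varepsilon>0$. There is a $C_0$ such that, for $C_0\ln\beta\le\alpha\le\ln^2\beta$ and large $\beta$,*
$$e^{-(q+\varepsilon)\sqrt N\ln N}\le\Pi\big(\min(\ell_1,\ell_2)\ge qN\big)\le e^{-(q-\varepsilon)\sqrt N\ln N}.$$

We use two known facts. Marginals and convolutions of log-concave functions are log-concave (Prékopa [10]). A log-concave density on the line with standard deviation $\sigma$ is at least $c/\sigma$ within distance $\sigma/9$ of its mean, with an absolute constant $c$ (see [9], Theorem 5.14).

**Proof.** Here $h_1=h_2=h$ is constant. Measure lengths in units of $h/L$, so that the square has side $m=\sqrt N$. A leaf of width $a$ and height $b$ has $\mu=ab$ and $\mathcal E=E(a,b)$ exactly. The total area is fixed, so for any $\psi$ the distribution $\Pi$ is given by the leaf weights
$$y(a,b)=\tfrac h2\sqrt\theta\exp\{-\theta E(a,b)-\psi ab\}.$$
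We again write $Z$ for the total weight.

Fix a small $\eta>0$ and put $I=[1-\eta,1+\eta]$. Below, constants may depend on $\eta$ and $q$, except those in $O(\eta)$. Let $\chi(b)=4\int_Iy(a,b)\,da$, and choose $\psi$ so that $\max_I\chi=1$. By Laplace's method $\psi=O(1)$, the maximum is attained at a point $b_*=1+o(1)$, and
$$\bar y:=\max_{I^2}y=(1+o(1))\,\tfrac14\sqrt{3\theta/(2\pi)} .$$

Call a leaf *fair* if $(a,b)\in I^2$. Other leaves have $E\ge c(1+ab)$. So if $C_0$ is large, their weight is at most $m^{-30}$.

On $I^2$ the Hessian of $-\ln y$ is $\theta\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)+O(\eta\theta)$. Thus $ye^{\theta b^2}$ is log-concave, and so is $\chi e^{\theta b^2}$. Differentiation under the integral also gives $(-\ln\chi)''\le4\theta$. Hence
$$e^{-2\theta(b-b_*)^2}\le\chi(b)\le e^{-\theta(b-b_*)^2},\qquad b\in I.\tag{7}$$

*Step 1: single rows.* For $a\le m$ and $b\le3/2$, write the total weight of the trees on an $a\times b$ box as $G_0+G_1$, where $G_0$ counts the trees with only fair leaves. Such trees cut only $x_1$ and require $b\in I$. Let $f_b$ be the probability density on $I$ proportional to $y(\cdot,b)$. Then
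$$G_0(a,b)=\sum_kc_k\,\chi(b)^kf_b^{*k}(a).$$

We have $\chi(b)f_b^{*k}(a)\le4\bar y\,\mathbb P(S_{k-1}\in a-I)$, where $S$ is a random walk with step density $f_b$. These events are disjoint for different $k$. So, if at least $k$ fair leaves are needed to reach length $a$,
$$G_0(a,b)\le4\bar y\,c_k\,e^{-(k-1)\theta(b-b_*)^2}.$$
In particular $G_0\le\bar y$, and
$$\int\sup_{a>3/2}G_0\,db\le\frac{\sqrt{3/2}}{16}+o(1),\qquad\int\sup_{a\ge m^{1-\eta}}G_0\,db\le Cm^{-2+2\eta}.\tag{8}$$

For fixed $a_1,\dots,a_k\in I$ put $\Phi(b)=-\sum_l\ln y(a_l,b)$. Its derivative is $\theta\sum_l\big(a_l-1+3(b-1)+O(\eta^2)\big)+O(k)$. So its minimum on $I$ lies within $\eta/2$ of $1$. Since $\Phi''\le(3+O(\eta))k\theta$,
$$\sup_Ie^{-\Phi}\le(1+O(\eta))\sqrt{3k\theta/(2\pi)}\int_Ie^{-\Phi}\,db .$$
Integrate over the $a_l$, apply (7), and sum over shapes with $k\ge2$ leaves. This gives
$$\int_{a>3/2}\sup_bG_0\,da\le(1+O(\eta))\frac{\sqrt{3/2}}4 .\tag{9}$$

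For a lower bound, let $cm\le a\le m$ and $|b-b_*|\le C(m\theta)^{-1/2}$. Only $k\le2m$ contribute, and for these $\chi(b)^k\ge c$ by (7). The density $f_b$ is log-concave and bounded by $C\sqrt\theta$. So its standard deviation $\sigma$ satisfies $c/\sqrt\theta\le\sigma\le\eta$. There are at least $c\sigma\sqrt m$ values of $k$ for which $a$ lies within $\sigma\sqrt k/9$ of the mean of $f_b^{*k}$. Each has $f_b^{*k}(a)\ge c/(\sigma\sqrt m)$. Therefore $G_0(a,b)\ge cm^{-3/2}$.

Now take an $a\times b$ box with both sides between $cm$ and $m$. Cut it in a fixed order into $\lfloor b/b_*\rfloor$ equal horizontal rows, and let these cuts move by $(m\theta)^{-1/2}$. Each row, together with one cut, contributes at least $m^{-2-o(1)}$. Thus
$$\text{the trees made of horizontal fair rows have weight at least }m^{-(2+o(1))b}.\tag{10}$$
In particular $Z\ge m^{-(2+o(1))m}$.

Next we show that $G_1\le m^{-25}$. Let $M_0$ be the supremum of $G_1$ over $b\le3/4$, where no leaf is fair, and let $M$ be its supremum over $b\le3/2$. We have $2\int_0^mG_0\,da\le2\sum_{k\le2m}c_k\le1-cm^{-1/2}$. Decomposing at the root gives
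$$M_0\le m^{-30}+2mM_0^2,\qquad M\le m^{-30}+(1-cm^{-1/2})M+2\bar yM_0+2mM^2 .$$
The term $2\bar yM_0$ comes from $x_2$-cuts where one child has only fair leaves, since the other child then has height at most $3/4$. Induction on the depth gives $M_0\le2m^{-30}$ and $M\le m^{-25}$.

*Step 2: a geometric inequality.* Call a node *wide* if both of its sides exceed $3/2$. The *atoms* of a tree are its wide leaves and the children of wide nodes that are not themselves wide. They partition the square. An atom of the second kind is *horizontal* if $b\le3/2<a$, and *vertical* otherwise. It is *extended* if its longer side is at least $m^{1-\eta}$.

Put $(P_1,P_2)=(b,0)$ for an extended horizontal atom, $(0,a)$ for an extended vertical atom, and $(0,0)$ for all other atoms. Continue upwards as follows.

- At an $x_1$-cut, take the maximum of the children's $P_1$ and the sum of their $P_2$.
- At an $x_2$-cut, take the sum of their $P_1$ and the maximum of their $P_2$.

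In a node of size $a\times b$, let $\Delta$ be the area not covered by extended atoms. Then $P_1\le b$, $P_2\le a$ and
$$(b-P_1)(a-P_2)\le\Delta .\tag{11}$$
This is clear for atoms. At an $x_1$-cut the first factor is the minimum and the second is the sum of the children's factors, and the other case is symmetric. The same induction shows that the extended horizontal atoms cover area at most $aP_1$, and the vertical ones at most $bP_2$.

*Step 3: an exponential moment.* Let $\gamma=2-5\eta$, and let $\nu$ be the number of atoms. For $i,j\in\{0,1\}$ let $F_{ij}(a,b)$ be the total weight of the trees on a wide box with sides at most $m$, each multiplied by
$$1.01^{\nu}\,m^{\gamma(iP_1+jP_2)}.$$
We claim that $F_{11}\le m^4$.

First consider horizontal atoms, with their factor $1.01$. We use (8), (9), the bound on $G_1$, and $\gamma(1+\eta)<2-2\eta$. For small $\eta$ their total weight satisfies the following.

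- With the factor $m^{\gamma P_1}$, it is at most $m^4$, and $\int\sup_a(\cdot)\,db\le0.08$.
- Without this factor, $\int\sup_b(\cdot)\,da\le0.32$.

The bounds for vertical atoms are symmetric.

Put $J=\int\sup_aF_{10}\,db$. By symmetry $J=\int\sup_bF_{01}\,da$, and also $F_{00}\le F_{01}$. Decompose $F_{10}$ at the root. A single leaf contributes $o(1)$ to $J$, and an $x_2$-cut contributes at most $(0.08+J)^2$.

At an $x_1$-cut each child is wide or a vertical atom, and only a child with the larger $P_1$ carries the factor $m^{\gamma P_1}$. We bound that child by its supremum over $a$, and integrate over the width of the other one. This gives
$$J\le o(1)+(0.08+J)^2+0.32\cdot0.08+2\cdot0.08\,J+2J^2 .$$
At $J=0.08$ the right side is $0.0768+o(1)$. So $J\le0.08$ by induction on the depth.

We treat $F_{11}$ by the same induction. At an $x_1$-cut, the child with the larger $P_1$ has weight at most $m^4$. The other child needs only the factors of $F_{01}$, so its integral over the width is at most $0.08+J\le0.16$. The two children and the two variables give at most $0.64m^4$ in total, and a single leaf adds $o(1)$. This proves the claim, and hence
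$$\int1.01^\nu m^{\gamma(P_1+P_2)}\,d\Pi\le m^4/Z\le m^{(2+o(1))m}.\tag{12}$$

*Step 4: the two bounds.* By (12) and Theorem 5.1, outside an event of probability at most $m^{-2m}$ we have $\nu\le Cm\ln m$, and (a) and (b) hold with tolerance $\eta^2/2$. Consider a tree with these properties.

Wide leaves are bad. The other atoms that are not extended cover area $O(m^{2-\eta}\ln m)$. So $\Delta\le\eta^2N$ at the root, and (11) gives $\max(P_1,P_2)\ge(1-\eta)m$. Suppose that $P_1\ge P_2$, the other case being symmetric.

The extended horizontal atoms cover area at least $N-\Delta-mP_2$. They therefore contain at least $(1-\eta)N-mP_2$ good leaves. Within one such atom the last common ancestor of two good leaves must cut $x_1$, since the height is at most $3/2$. So an atom with $k$ good leaves has at least $k-1$ cuts in $x_1$. It follows that
$$\ell_1\ge(1-2\eta)N-mP_2,\qquad\ell_2\le3\eta N+mP_2 .$$
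Thus $\min(\ell_1,\ell_2)\ge qN$ forces $P_1+P_2\ge(1+q-4\eta)m$. By (12) this has probability at most $m^{-(2q-O(\eta))m}$.

For the lower bound, note that $P_1+P_2\ge(1-\eta)m$ has probability at least $1/2$. So the first inequality of (12) gives $Z\le m^{-(2-O(\eta))m}$.

Put $q'=q+3\eta$, which is less than $1/2$ for small $\eta$. Cut the root in $x_1$ at a point of $[q'm,q'm+1]$. Fill the left child with vertical fair rows and the right child with horizontal ones. These trees have $\min(\ell_1,\ell_2)\ge qN$, and by (10) their weight is at least $m^{-(2+o(1))(1+q')m}$. Their probability is therefore at least $m^{-(2q+O(\eta))m}$.

Since $m^{2m}=e^{\sqrt N\ln N}$, the theorem follows by taking $\eta$ small. ∎

The standard bottleneck argument now applies to all conservative chains at once.

**Theorem 7.2.** *In the model of this section, let $0<\kappa<1$ and $\varepsilon>0$. There is a $C_0$ such that, for $C_0\ln\beta\le\alpha\le\ln^2\beta$ and large $\beta$, every $\kappa$-conservative Markov chain with stationary distribution $\Pi$ has mixing time at least*
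$$\exp\{(\kappa/2-\varepsilon)\sqrt N\ln N\}.$$
*If $n\ge\beta\theta\sqrt N$, the same holds for $\widehat\Pi$ with probability tending to one.*

**Proof.** Take $q<\kappa/2$ close to $\kappa/2$, and then a small $\varepsilon'>0$. Let $\mathcal B$ be the set of trees with $|\ell-N|>\varepsilon'N$ or $\min(\ell_1,\ell_2)\ge qN$. Its complement consists of two disjoint sets $\mathcal T_1$ and $\mathcal T_2$, where $\ell_j<qN$ on $\mathcal T_j$. By symmetry each has probability $1/2-o(1)$.

Let $T\in\mathcal T_2$ and $T'\in\mathcal T_1$, and suppose that the cut values of $T'$ are distinct. The leaves of $T$ have at most $\ell_2(T)+1$ different upper ends in $x_2$. By (1), $T'$ has $\ell_2(T')$ leaves whose upper ends are all different, and it has $\ell_1(T')+1$ further leaves. So the two trees share at most $2qN+2$ leaves. Their values of $\ell_1$ differ by at least $(1-\varepsilon'-2q)N-1$. For small $\varepsilon'$, no $\kappa$-conservative step joins them in either direction.

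Start the chain from $\Pi(\cdot\mid\mathcal T_j)$, choosing $j$ with $\Pi(\mathcal T_j)\le1/2$. At every time its law is at most $\Pi/\Pi(\mathcal T_j)$, so its cut values are almost surely distinct. It can therefore leave $\mathcal T_j$ only through $\mathcal B$. It does so within $k$ steps with probability at most $k\Pi(\mathcal B)/\Pi(\mathcal T_j)$. Hence the mixing time is at least $\Pi(\mathcal T_j)/(4\Pi(\mathcal B))$, and Theorems 5.1 and 7.1 give the bound.

For the sample we have $\tau N\le\sqrt N$. By Theorem 6.1, passing to $\widehat\Pi$ changes the logarithms of the probabilities of $\mathcal B$, $\mathcal T_1$ and $\mathcal T_2$ by $o(\sqrt N\ln N)$ in probability. The same argument then applies. ∎

## 8. Discussion

For smooth regression functions and large $\beta$, the target of [8] does what it was designed for: it produces an asymptotically optimal tree. For the Gini index and a fixed penalty, the estimated tree has the same structure as long as $\beta\ln\beta=o(n)$. The target also imposes an order on the cuts that the risk does not require. In the planar model of Section 7 this order makes every conservative chain slow, so fast mixing there needs steps that replace almost all leaves, or a different prior.

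Our results do not cover the Bayesian temperature $\beta\asymp n$. Nor do they cover the prior of [4], which depends on the depth and draws each cut relative to its cell. The mixing bound is proved only for the planar model with a tie and a logarithmic penalty. It remains open whether some chain with local moves mixes in polynomial time when there is no tie.
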